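\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Recovery Threshold for Group Sparse Inpainting\\ of Random Fields on the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a group sparse isotropic random field on the sphere can be stably inpainted from noisy values on a fixed open set $\Gamma$. Each degree up to $L$ is active independently with probability $\theta$, and the active coefficients are Gaussian. The threshold for $\theta$ is $\kappa(\Gamma)$, the smallest fraction of a great circle that lies in $\Gamma$. For $\theta<\kappa(\Gamma)$ we consider the $\ell_{2,p}$ model with groups weighted by their sizes and with $p$ a small multiple of $1/\log L$. If the noise is below a fixed power of $1/L$, then with high probability every global minimizer has exactly the right nonzero groups, and it amplifies the noise by at most a power of $L$. For $\theta>\kappa(\Gamma)$, under a mild condition on $\partial\Gamma$, every estimator misses a positive fraction of the field, even if it knows the active degrees and the noise is as small as $e^{-o(L)}$. We compute this fraction exactly from the Funk transform of $\Gamma$. We also show that no fixed $p\in(0,1]$ is consistent for any $\theta>0$, and that for power law spectra a polynomial-time algorithm reaches the threshold.\\
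{\bf Keywords}: group sparse optimization; inpainting; phase transition; unique continuation; random field.
\end{abstract}

\section{Introduction}

Let $\Sp\subset\mathbb{R}^3$ be the unit sphere with surface measure $\sigma$, and let $T$ be a real, centered, Gaussian isotropic random field on $\Sp$. Collecting the terms of its Karhunen--Lo\`eve expansion by degree gives
\begin{equation}
T=\sum_{l=0}^\infty T_l,\qquad T_l=\sum_{m=-l}^l\alpha_{l,m}Y_{l,m}\in\mathcal H_l,
\end{equation}
where $\mathcal H_l$ is the space of spherical harmonics of degree $l$. The $T_l$ are independent, and the covariance of $T_l$ is $C_l$ times the identity, where $(C_l)$ is the angular power spectrum. We write $\|\cdot\|$ for the norm of $L_2(\Sp)$ and $\|\cdot\|_E$ for that of $L_2(E)$. Thus $\|T_l\|$ is the Euclidean norm of the group $(\alpha_{l,m})_{|m|\le l}$. The field is group sparse if many groups vanish.

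In the inpainting problem, the true field $T^*$ is seen only on an open set $\Gamma\subsetneq\Sp$, whose complement is called the mask. The data are
\begin{equation}
T^\circ=\mathcal AT^*+\Delta,\qquad \mathcal Af:=1_\Gamma f,
\end{equation}
where $\Delta$ is noise. An $\ell_1$ penalty on the coefficients destroys isotropy \cite{CM,Feeney}. This led to the rotation invariant $\ell_{2,1}$ and $\ell_{2,p}$ penalties of \cite{LSWW,LC0}. Li and Chen \cite{LC} proposed to inpaint by minimizing a weighted $\ell_{2,p}$ penalty under a data constraint, and they developed a smoothing penalty algorithm for this problem. In their experiments the nonzero groups are found exactly even when about half of the degrees are active. Their error bound controls the residual on $\Gamma$, and their unique continuation property is qualitative. So it remains to decide whether the inpainted field is close to $T^*$ inside the mask, and how much sparsity a given mask requires.

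The known quantitative results concern other regimes. For polynomials of degree $L$ and a fixed mask with interior, the constant in $\|f\|\le A\|f\|_\Gamma$ is exponential in $L$; see \cite{DV} for upper bounds. It stays bounded only if $\Gamma$ is dense at scale $1/L$ \cite{MO}, which is also the scale of the large sieve estimates in \cite{SH}. The resulting ill-conditioned linear systems are studied in \cite{HLSW}. About $L^2\sigma(\Gamma)/4\pi$ modes are well determined \cite{SDW}, which might suggest that the observed area sets the admissible sparsity. The compressed sensing guarantees of \cite{RW} use random samples from the whole sphere. For a single degree, a uniform estimate holds when $\Gamma$ meets every great circle. This is the geometric control condition \cite{BLR}; see \cite{WXZ} for recent developments. We know of no recovery guarantee for a general fixed mask and a positive proportion of unknown active degrees.

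We find the exact threshold for the following model.

\begin{assumption}\label{as:field}
Let $0<\theta\le1$ and $a\ge1$ be fixed. The random set $X\subset\Z$ contains each integer independently with probability $\theta$, and $\Lambda=X\cap[0,L]$. Given $X$, the field $T^*$ is Gaussian and isotropic with power spectrum $C_l1_\Lambda(l)$, where the $C_l$ are deterministic and $L^{-a}\le C_l\le L^a$ for $l\le L$.
\end{assumption}

This assumption is in force throughout. We study the problem
\begin{equation}\label{model}
\begin{array}{cl}
\min\limits_{T}&\Phi(T):=\sum\limits_{l=0}^\infty(2l+1)\|T_l\|^p\\[2mm]
{\rm s.t.}&\|T-T^\circ\|_\Gamma^2\le\varrho
\end{array}
\end{equation}
over real $T\in L_2(\Sp)$. It is the model of \cite{LC}, with the group sizes $2l+1$ in place of the weights $\eta^ll^p$ used there. The sublevel sets of $\Phi$ are compact, so a minimizer exists whenever $T^*$ is feasible.

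For $w\in\Sp$, let $R_E(w)$ be the fraction of the great circle $\Sp\cap w^\perp$ that lies in the set $E$. This is the Funk transform of $1_E$. Put
\begin{equation}
\kappa(\Gamma):=\inf_{w\in\Sp}R_\Gamma(w).
\end{equation}
The results of this paper are the following.
\begin{itemize}
\item If $\theta<\kappa(\Gamma)$ and $p\le c/\log L$, then with high probability and for small noise every global minimizer of (\ref{model}) has group support $\Lambda$ and error at most $L^A\sqrt\varrho$ (Theorem \ref{th:main}). This holds for every open $\Gamma$. It rests on a unique continuation estimate with polynomial constants (Theorem \ref{th:local}).
\item The exponent must tend to zero. For fixed $p$, and in particular for the group Lasso, the relative error stays positive for every $\theta>0$ (Theorem \ref{th:fixed}). For power law spectra, however, linear programming followed by least squares succeeds for all $\theta<\kappa(\Gamma)$ (Theorem \ref{th:alg}).
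\item The threshold is sharp for all methods. Under a mild condition on $\partial\Gamma$, the least normalized mean square error of an estimator that knows $\Lambda$ tends to
\begin{equation}\label{formula}
\frac1{4\pi}\int_{\Sp}\Big(1-\frac{R_\Gamma(w)}\theta\Big)_+d\sigma(w)
\end{equation}
for all noise levels between $L^{-a}$ and $e^{-o(L)}$ (Theorem \ref{th:err}). This limit is positive exactly when $\theta>\kappa(\Gamma)$.
\end{itemize}

The threshold is Landau's density condition \cite{Landau}, imposed on each great circle separately. On disconnected sets Landau's condition is not sufficient in general. It is known to be sufficient for specially constructed frequency sets \cite{OU,MM}; see also \cite{BFLT}. Here the frequencies are random, contain long runs and are unknown. That random coefficients allow an unknown support to be found at no cost in rate is familiar from \cite{FB,WV}, where the measurements can be designed.

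Section 2 reduces the problem to Fourier series on great circles, and Section 3 proves the unique continuation estimates. Section 4 treats problem (\ref{model}) and the algorithm. Section 5 computes the optimal error. Section 6 gives examples, and Section 7 concludes. Two auxiliary lemmas are proved in the appendices.

\section{Reduction to great circles}

In this section, we show that all but a small proportion of the active degrees can be observed from $\Gamma$ with a constant independent of $L$.

We first fix notation. For $J\subset\N=\{0,1,\dots\}$, let $V_J$ be the closed span of the $\mathcal H_l$ with $l\in J$, let $P_J$ be the orthogonal projection onto $V_J$, and let $d(J)=\sum_{l\in J}(2l+1)$. We write $f_l=P_lf$. With geodesic distance, set
$$\Gamma^s=\{x:\dist(x,\Sp\setminus\Gamma)>s\},\qquad \Gamma_s=\{x:\dist(x,\Gamma)<s\}.$$
The circle $\T=\mathbb R/2\pi\Z$ carries normalized measure, and $|S|$ is the measure of $S\subset\T$. The letters $A$ and $c$ denote large and small positive constants that may change from line to line, while $A_0,A_1,\dots$ stay fixed. They never depend on $L$, which is always assumed large.

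Let
$$\M=\{\zeta=u-iv:\ u,v\in\Sp,\ u\cdot v=0\},\qquad u=u(\zeta)=\re\zeta,\qquad w=w(\zeta)=u\times v,$$
and let $\mu$ be the rotation invariant probability measure on $\M$. The flow $\zeta\mapsto e^{it}\zeta$ preserves $\mu$ and $w$, and $u(e^{it}\zeta)$ runs through the great circle with pole $w$ at unit speed. Regard $f_l$ as a homogeneous harmonic polynomial on $\mathbb C^3$, and define
\begin{equation}
Wf(\zeta)=\sum_{l=0}^\infty b_lf_l(\zeta),\qquad b_l=\sqrt{4\pi}\binom{2l}l^{-1/2}.
\end{equation}
Transforms of this kind are classical; see \cite{Gu}. Appendix A proves the properties that we need.

\begin{lemma}\label{le:W}
\begin{enumerate}
\item[(i)] $W$ is an isometry of $L_2(\Sp)$ into $L_2(\M)$ that commutes with rotations, and $Wf_l(e^{it}\zeta)=e^{ilt}Wf_l(\zeta)$.
\item[(ii)] For $\chi\in C(\Sp)$, the operator $f\mapsto\chi(u)Wf-W(\chi f)$ is compact. Hence its norm on $V_{[l_0,\infty)}$ tends to zero as $l_0\to\infty$.
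\item[(iii)] For $0\le m\le l$, $|WY_{l,m}|^2$ is a constant multiple of $(1+w_3)^{l+m}(1-w_3)^{l-m}$. The functions $WY_{l,m}$ are mutually orthogonal over every set $\{w_3\le z\}$.
\end{enumerate}
\end{lemma}

Along each great circle, a field in $V_\Lambda$ thus becomes a Fourier series with spectrum in $\Lambda$. The next lemma, proved in Appendix B, is where the sharp density enters.

\begin{lemma}\label{le:01}
Let $S\subset\T$ be open with $|S|>\theta$. Almost surely there is $h\in C_c^\infty(S)$ with $\hat h(0)=1$ and $\hat h(k)=0$ for all $k\in X\setminus\{0\}$.
\end{lemma}

\begin{definition}\label{def:reg}
Let $M,R$ be positive integers. An integer $j$ is $(S,M,R)$-regular if there is $h\in C_c^\infty(S)$ such that $\hat h(0)=1$, $|\hat h(k)|\le M/(1+k^2)$ for all $k$, and $\hat h(k)=0$ whenever $0<|k|\le R$ and $j+k\in X$.
\end{definition}

Regularity of $j$ depends only on $X\cap[j-R,j+R]$.

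\begin{lemma}\label{le:riesz}
Let $S\subset\T$ be open with $|S|>\theta$. The probability that $j$ is not $(S,M,R)$-regular tends to zero as $M\to\infty$, uniformly in $j$ and $R$. If $R\ge4M$, then every trigonometric polynomial $g$ whose frequencies are regular elements of $X$ satisfies
\begin{equation}\label{riesz}
\|g\|_{L_2(\T)}\le8M\|g\|_{L_2(S+t)},\qquad t\in\T.
\end{equation}
\end{lemma}
\begin{proof}
The event that $0$ is $(S,M,R)$-regular for all $R$ increases with $M$. By Lemma \ref{le:01} its probability tends to one. This gives the first claim by stationarity.

For the second claim we may take $t=0$. Let $J$ be the set of frequencies of $g$. For $j\in J$ let $h_j$ be as in Definition \ref{def:reg}, and put $y_j=\langle g,e^{ij\cdot}h_j\rangle=\langle1_Sg,e^{ij\cdot}h_j\rangle$. Then
$$|y_j-\hat g(j)|\le\sum_{|k|>R}\frac{M|\hat g(j+k)|}{1+k^2},\qquad |y_j|\le\sum_k\frac{M|\widehat{1_Sg}(j+k)|}{1+k^2}.$$
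We have $\sum_{|k|>R}M/(1+k^2)\le1/2$ and $\sum_k1/(1+k^2)\le4$. Young's inequality gives $\frac12\|g\|_{L_2(\T)}\le\|y\|_{\ell_2(J)}\le4M\|g\|_{L_2(S)}$.
\end{proof}

Now suppose that $\theta<\kappa(\Gamma)$. For each $\zeta_0\in\M$ there is $s>0$ such that the open set $S=\{t:u(e^{it}\zeta_0)\in\Gamma^{2s}\}$ has $|S|>\theta$. For $\zeta$ near $\zeta_0$ we have $u(e^{it}\zeta)\in\Gamma^s$ for all $t\in S$. By compactness there are $r\in(0,1]$, a finite cover of $\M$ by nonempty open sets $O_i$, and open sets $S_i\subset\T$, such that
\begin{equation}\label{cover}
|S_i|>\theta,\qquad u(e^{it}\zeta)\in\Gamma^{3r}\quad\text{for }\zeta\in O_i,\ t\in S_i.
\end{equation}
We fix these objects and a smooth function $\chi_0$ with $1_{\Gamma^{3r}}\le\chi_0\le1_{\Gamma^{2r}}$. Given $M$ and $R$, we call $j$ \emph{regular} if it is $(S_i,M,R)$-regular for every $i$.

\begin{lemma}\label{le:good}
Let $\theta<\kappa(\Gamma)$, $M\ge1/\theta$ and $R\ge4M$. There are deterministic constants $l_0$ and $A$ such that $\|f\|\le A\|f\|_{\Gamma^{2r}}$ for all $f\in V_J$, whenever $J$ is a finite set of regular elements of $X\cap[l_0,\infty)$ or $J$ is any single degree.
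\end{lemma}
\begin{proof}
In both cases (\ref{riesz}) holds, with each $S_i$, for $g(t)=Wf(e^{it}\zeta)$. By (\ref{cover}) and the invariance of $\mu$,
$$\|\chi_0(u)Wf\|^2=\int_\M\int_\T\chi_0(u(e^{it}\zeta))^2|Wf(e^{it}\zeta)|^2\,dt\,d\mu\ge(8M)^{-2}\|f\|^2.$$
By Lemma \ref{le:W}(ii), there is $l_0$ such that $\|\chi_0f\|\ge\|f\|/(16M)$ when $J\subset[l_0,\infty)$. For the finitely many single degrees $l<l_0$, the claim holds because $\mathcal H_l$ is a finite-dimensional space of analytic functions.
\end{proof}

\section{Stable unique continuation}

In this section, $\theta<\kappa(\Gamma)$. We deal with the irregular degrees, and with an arbitrary sparse set of further degrees, by spectral multipliers that use only the values on $\Gamma$.

Let $\psi$ be even and the Fourier transform of a finite measure on $[-r,r]$. Define $\psi(N)f=\sum_l\psi(l+\frac12)f_l$, where $N=(\frac14-\nabla^2)^{1/2}$. This operator is a superposition of the $\cos(tN)$ with $|t|\le r$. The equation $\partial_t^2U=\nabla^2U-U/4$ has propagation speed one (cf.\ \cite{CGT}), so $\psi(N)$ enlarges supports by at most $r$. Therefore
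\begin{equation}\label{speed}
\|\psi(N)f\|_{\Gamma^{s+r}}\le\sup|\psi|\,\|f\|_{\Gamma^s},\qquad s\ge0.
\end{equation}
Fix $\epsilon\in(0,r/70]$ with $e^\epsilon\epsilon^{-5\epsilon}\le2^{r/10}$, and put
$$\omega_n(x)=(2+2|x|/n)^{-\epsilon n}.$$

\begin{lemma}\label{le:mult}
Let $n$ be large, and let $F$ be a set of at most $5\epsilon n$ nonzero integers in $[-n,n]$. There is a function $\varphi$, the Fourier transform of a finite measure on $[-r,r]$, with $\varphi(0)=1$, $\varphi=0$ on $F$, $|\varphi|\le e^n$ on $\mathbb R$, and $|\varphi(x)|\le\omega_n(x)^2$ for $|x|\ge n$.
\end{lemma}
\begin{proof}
Take
$$\varphi(x)=\Big(\frac{\sin(8x/n)}{8x/n}\Big)^{\lfloor rn/8\rfloor}\prod_{k\in F}\Big(1-\frac xk\Big).$$
Let $y=1+|x|/n$ and $q=\#F$. Since $\prod_{k\in F}|k|\ge q!\,2^{-q}$, the product has modulus at most
$$\frac{(2ny)^q}{q!}\le e^{\epsilon n}\Big(\frac{2y}\epsilon\Big)^{5\epsilon n}\le2^{rn/10}(2y)^{5\epsilon n}.$$
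For $|x|\le n$ this is at most $e^n$. For $|x|\ge n$ the first factor of $\varphi$ has modulus at most $(4y)^{-rn/10}$, so $|\varphi(x)|\le(2y)^{-2\epsilon n}$. Finally $\varphi$ is integrable and of exponential type at most $r$, so the Paley--Wiener theorem applies.
\end{proof}

Choose $M\ge1/\theta$ so that each integer is irregular with probability at most $\epsilon/20$, and fix any $R\ge4M$. Let $B$ be the set of integers in $[0,L]$ that are irregular or smaller than $l_0$. The number of irregular integers in $[j-n,j+n]$ has mean at most $\epsilon n/6$. It is a function of $2n+2R+1$ independent bits, each of which changes it by at most $2R+1$. By the bounded differences inequality, it exceeds $\epsilon n/3$ with probability at most $e^{-cn}$. Only the windows with $j\le L+n$ meet $B$. Hence, if $A_0\ge4/\epsilon$ is large enough and $n_L=\lceil A_0\log L\rceil$, the event
\begin{equation}\label{event}
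\#(B\cap[j-n,j+n])\le\epsilon n/2\qquad\text{for all }j\in\N,\ n\ge n_L
\end{equation}
has probability at least $1-1/L$.

\begin{theorem}\label{th:local}
Suppose that (\ref{event}) holds. Let $n\ge n_L$, $j\in\N$, and let $K\subset\N$ satisfy $\#(K\cap[j-n,j+n])\le\epsilon n$. Then every $f\in L_2(\Sp)$ satisfies
\begin{equation}\label{local}
\|f_j\|\le e^{2n}\Big(\|f\|_\Gamma+\max_{k\notin\Lambda\cup K,\ |k-j|\le n}\|f_k\|\Big)+\sup_k\omega_n(k-j)\|f_k\|,
\end{equation}
where an empty maximum is zero.
\end{theorem}
\begin{proof}
Let $\Lambda_0=\Lambda\setminus B$. We first adjoin the degree $j$ to $\Lambda_0$, as in Haraux's argument for exponentials \cite{Ha}. Put
$$\psi_0(x)=1-\frac{\sin(rx/2)}{rx/2},\qquad\psi_1(\lambda)=\psi_0(\lambda-j-\tfrac12)\,\psi_0(\lambda+j+\tfrac12).$$
Then (\ref{speed}) applies to $\psi_1$, and $|\psi_1|\le4$. Moreover $\psi_1(j+\frac12)=0$, and $\psi_1(l+\frac12)\ge c$ for $l\ne j$. For $g\in V_{\Lambda_0\cup\{j\}}$, the two cases of Lemma \ref{le:good} give
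$$\|g-g_j\|\le A\|\psi_1(N)g\|_{\Gamma^{2r}}\le A\|g\|_{\Gamma^r},\qquad\|g_j\|\le A\|g_j\|_{\Gamma^{2r}}\le A(\|g\|_{\Gamma^r}+\|g-g_j\|).$$
So $\|g_j\|\le A\|g\|_{\Gamma^r}$. By the triangle inequality, an arbitrary $g\in L_2(\Sp)$ satisfies
\begin{equation}\label{add}
\|g_j\|\le A\Big(\|g\|_{\Gamma^r}+\sum_{k\notin\Lambda_0\cup\{j\}}\|g_k\|\Big).
\end{equation}

Next let $E=((B\cup K)\cap[j-n,j+n])\setminus\{j\}$. Apply Lemma \ref{le:mult} with
$$F=\big(\{k-j:k\in E\}\cup\{-k-j-1:k\in E\cup\{j\}\}\big)\cap[-n,n],$$
which has at most $3\epsilon n+1$ elements. Put $\psi_2(\lambda)=\varphi(\lambda-j-\frac12)+\varphi(-\lambda-j-\frac12)$. Then $\psi_2$ is even, $|\psi_2|\le2e^n$, and $\psi_2(k+\frac12)=\varphi(k-j)+\varphi(-k-j-1)$. Since $k+j+1>|k-j|$, we obtain
$$|\psi_2(j+\tfrac12)|\ge\tfrac12,\qquad|\psi_2(k+\tfrac12)|\le2\omega_n(k-j)^2\quad\text{if }k\in E\text{ or }|k-j|>n.$$
Every other $k\notin\Lambda_0\cup\{j\}$ satisfies $|k-j|\le n$ and $k\notin\Lambda\cup K$. Insert $g=\psi_2(N)f$ in (\ref{add}) and use (\ref{speed}). This gives (\ref{local}), because $Ane^n\le e^{2n}$ and $A\sum_{k\in\Z}\omega_n(k)\le1$ for large $n$.
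\end{proof}

\begin{corollary}\label{co:stab}
There is $A_1$ such that, on the event (\ref{event}),
$$\|f\|\le L^{A_1}\|f\|_\Gamma,\qquad f\in V_{\Lambda\cup K},$$
for every $K\subset\N$ with $\#K\le L^2$ and $\#(K\cap[j-n_L,j+n_L])\le\epsilon n_L$ for all $j$.
\end{corollary}
\begin{proof}
Since $\omega_{n_L}\le1/2$, Theorem \ref{th:local} gives $\max_j\|f_j\|\le2e^{2n_L}\|f\|_\Gamma$. At most $2L^2$ of the $f_j$ are nonzero.
\end{proof}

The second consequence is a null space property. Its constant may be large, but it is independent of $L$ and $p$.

\begin{corollary}\label{co:nsp}
There is $A_2$ such that, on the event (\ref{event}), for all $0<p\le1/\log L$ and all $f\in L_2(\Sp)$,
$$\sum_{j:\ \|f_j\|>e^{A_2/p}\|f\|_\Gamma}(2j+1)\|f_j\|^p\le A_2\sum_{k\notin\Lambda}(2k+1)\|f_k\|^p.$$
\end{corollary}
\begin{proof}
Let $n=\lceil A_0/p\rceil\ge n_L$, so that $\epsilon np\ge3$ and $np\le A_0+1$. Write $\langle x\rangle=1+|x|/n$. Fix $j$ with $\|f_j\|>2e^{2n}\|f\|_\Gamma$, and let $i$ maximize $\langle i-j\rangle^{-\epsilon n}\|f_i\|$. Then
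$$\|f_j\|\le\langle i-j\rangle^{-\epsilon n}\|f_i\|,\qquad\omega_n(k-i)\|f_k\|\le2^{-\epsilon n}\|f_i\|\le\tfrac14\|f_i\|\quad\text{for all }k,$$
where we used $\langle k-j\rangle\le\langle k-i\rangle\langle i-j\rangle$. Let
$$K=\{k\notin\Lambda:\ |k-i|\le n,\ \|f_k\|>\tfrac14e^{-2n}\|f_i\|\}.$$
If $\#K\le\epsilon n$, then (\ref{local}) at $i$ gives $\|f_i\|\le2e^{2n}\|f\|_\Gamma$, a contradiction. Hence at least $\epsilon n/2$ elements $k$ of $K$ have $2k+1\ge\epsilon n/2$. For each of them,
$$2j+1\le A\langle k-j\rangle(2k+1),\qquad\|f_j\|^p\le\langle i-j\rangle^{-3}\|f_i\|^p\le A\langle k-j\rangle^{-3}\|f_k\|^p.$$
Multiplying these bounds and averaging over such $k$ yields
$$(2j+1)\|f_j\|^p\le\frac An\sum_{k\notin\Lambda}\langle k-j\rangle^{-2}(2k+1)\|f_k\|^p.$$
Now sum over $j$, using $\sum_j\langle k-j\rangle^{-2}\le3n$ and $2e^{2n}\le e^{A/p}$.
\end{proof}

\section{Exact recovery and a polynomial-time algorithm}

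In this section, we first prove that problem (\ref{model}) recovers the field below the threshold. We then show that this fails for fixed $p$, and finally give an efficient method.

\subsection{Recovery by global minimizers}

The following lemma says that a support which explains the data must add more dimensions to $\Lambda$ than it removes, by a fixed factor. Let $q=\lceil4/\epsilon\rceil$ and $\gamma=1/(2q)$.

\begin{lemma}\label{le:count}
Let $\theta<\kappa(\Gamma)$ and $A_3=a+A_1+1/\gamma$. With probability at least $1-A/L$, every finite $J\subset\N$ with $\inf_{f\in V_J}\|T^*-f\|_\Gamma\le L^{-A_3}$ satisfies
\begin{equation}\label{count}
d(\Lambda\setminus J)\le(1-\gamma)\,d(J\setminus\Lambda).
\end{equation}
\end{lemma}
\begin{proof}
We work with real functions and condition on a set $X$ satisfying (\ref{event}). Fix $J$ violating (\ref{count}), and let $D=d(\Lambda\setminus J)\ge1$. Then $d(J\setminus\Lambda)<D/(1-\gamma)\le2D\le2(L+1)^2$, and in particular $\#(J\setminus\Lambda)\le2(L+1)$. Some residue class modulo $q$ meets $J\setminus\Lambda$ in a set $K$ with $d(K)\ge2\gamma\,d(J\setminus\Lambda)$. Corollary \ref{co:stab} applies to $K$, so $\mathcal A$ is injective on $V_{\Lambda\cup K}$. Therefore $Z=\mathcal A(V_{\Lambda\cup K})\cap V_J^\perp$ satisfies
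$$\dim Z\ge d(\Lambda)+d(K)-d(J)\ge D-(1-2\gamma)\,d(J\setminus\Lambda)\ge\gamma D.$$
Let $z=\mathcal Ag\in Z$ with $g\in V_{\Lambda\cup K}$. Since $z\perp V_K$,
$$\|z\|^2=\langle z,g\rangle=\langle P_\Lambda z,g\rangle\le L^{A_1}\|P_\Lambda z\|\,\|z\|.$$
So $\langle T^*,z\rangle$ has standard deviation at least $L^{-a-A_1}\|z\|$. In a suitable orthonormal basis of $Z$, the orthogonal projection of $T^*$ onto $Z$ thus has independent normal coordinates with standard deviations at least $L^{-a-A_1}$. The norm of this projection is at most $\|T^*-f\|_\Gamma$ for every $f\in V_J$. Hence
$$P\Big(\inf_{f\in V_J}\|T^*-f\|_\Gamma\le L^{-A_3}\ \Big|\ X\Big)\le(L^{a+A_1-A_3})^{\gamma D}=L^{-D}.$$
Both $\Lambda\setminus J$ and $J\setminus\Lambda$ lie in $[0,D)$, so at most $4^D$ sets $J$ have a given value of $D$. Summing $(4/L)^D$ over $D\ge1$ proves the lemma.
\end{proof}

\begin{theorem}\label{th:main}
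Let $\Gamma$ be open and $\theta<\kappa(\Gamma)$. There are $c,A>0$, depending only on $\Gamma$, $\theta$ and $a$, such that the following holds with probability at least $1-A/L$. Whenever
$$0<p\le\frac c{\log L},\qquad4\|\Delta\|_\Gamma^2\le\varrho\le e^{-A/p},$$
every global minimizer $\hat T$ of (\ref{model}) satisfies
$$\{l:\hat T_l\ne0\}=\Lambda,\qquad\|\hat T-T^*\|\le2L^{A_1}\sqrt\varrho.$$
\end{theorem}

For $p=c/\log L$, the condition on $\varrho$ reads $\varrho\le L^{-A/c}$. The noise may depend on $T^*$ in any way.

\begin{proof}
With probability at least $1-A/L$, we have (\ref{event}), the conclusion of Lemma \ref{le:count}, and
$$L^{-a-2}\le\|T_j^*\|\le L^{a+2},\qquad j\in\Lambda.$$
The last bounds hold because $\|T_j^*\|^2/C_j$ is chi-squared with $2j+1$ degrees of freedom. Put $\tau=L^{-A_3-a-7}$. Choose $c\le1$ and $A$ in the statement so that
\begin{equation}\label{choice}
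(1+A_2)(\tau^{-2p}-1)\le\gamma/2,\qquad3L^{A_1}e^{A_2/p}\sqrt\varrho\le\tau.
\end{equation}
The function $x\mapsto x^p$ is $2L^{a+2}$-Lipschitz on $[L^{-a-2}/2,\infty)$. Hence
\begin{equation}\label{lip}
|\Phi(f)-\Phi(g)|\le L^{a+5}\max_j\|f_j-g_j\|
\end{equation}
for $f,g$ in the convex set $\mathcal U=\{f\in V_\Lambda:\max_j\|f_j-T_j^*\|\le\tau\}$.

Let $H=\hat T-T^*$, so that $\|H\|_\Gamma\le2\sqrt\varrho$. Let $G=\sum_{k\notin\Lambda}(2k+1)\|H_k\|^p$ be the cost of the false groups. Since $T^*$ is feasible,
\begin{equation}\label{opt}
G\le\sum_{j\in\Lambda}(2j+1)\big(\|T_j^*\|^p-\|\hat T_j\|^p\big).
\end{equation}
Let $J=\{l:\|\hat T_l\|>\tau\}$. Then
$$\|\hat T-P_J\hat T\|^2\le\tau^{2-p}\Phi(\hat T)\le\tau^{2-p}\Phi(T^*)\le\tau^{2-2p}(L+1)^2\le2\tau^2(L+1)^2,$$
so $\|T^*-P_J\hat T\|_\Gamma\le L^{-A_3}$. Lemma \ref{le:count} gives $d(\Lambda\setminus J)\le(1-\gamma)d(J\setminus\Lambda)\le(1-\gamma)\tau^{-p}G$.

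We split the sum in (\ref{opt}) into three parts, and use $\|T_j^*\|\le1/\tau$.
\begin{enumerate}
\item[(a)] The terms with $j\notin J$ contribute at most $\tau^{-p}d(\Lambda\setminus J)\le(1-\gamma)\tau^{-2p}G$.
\item[(b)] If $j\in J$ and $\|H_j\|>\tau$, then $\|T_j^*\|^p-\|\hat T_j\|^p\le\tau^{-p}-\tau^p\le(\tau^{-2p}-1)\|H_j\|^p$. By Corollary \ref{co:nsp} and (\ref{choice}), these terms contribute at most $A_2(\tau^{-2p}-1)G$.
\item[(c)] The remaining terms have $\|H_j\|\le\tau$. As in (\ref{lip}), they contribute at most $L^{a+5}\min\{\tau,\|P_\Lambda H\|\}$.
\end{enumerate}
By (\ref{choice}), parts (a) and (b) add up to at most $(1-\gamma/2)G$. Therefore
\begin{equation}\label{G}
G\le\frac2\gamma L^{a+5}\min\{\tau,\|P_\Lambda H\|\}\le\frac1L.
\end{equation}
Let $s=\|\hat T-P_\Lambda\hat T\|$. By (\ref{G}) and Corollary \ref{co:stab},
\begin{equation}\label{s}
s\le G^{1/p}\le L^{1-\log L}G,\qquad\|P_\Lambda H\|\le L^{A_1}(2\sqrt\varrho+s).
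\end{equation}
The factor $L^{1-\log L}$ is smaller than every power of $1/L$. So (\ref{G}) and (\ref{s}) give $s\le\sqrt\varrho/2$, and then $\|P_\Lambda H\|\le3L^{A_1}\sqrt\varrho\le\tau$. This finishes the proof if $\varrho=0$.

If $\varrho>0$, let $t=2s/\sqrt\varrho\in[0,1]$ and $T'=(1-t)P_\Lambda\hat T+tT^*$. This field is feasible, since
$$\|T'-T^\circ\|_\Gamma\le(1-t)(\sqrt\varrho+s)+t\sqrt\varrho/2\le\sqrt\varrho.$$
Both $T'$ and $P_\Lambda\hat T$ lie in $\mathcal U$. By optimality, (\ref{lip}) and (\ref{s}),
$$G=\Phi(\hat T)-\Phi(P_\Lambda\hat T)\le\Phi(T')-\Phi(P_\Lambda\hat T)\le L^{a+5}t\|P_\Lambda H\|\le6L^{a+5+A_1}s\le G/2.$$
Thus $G=s=0$. So $\hat T\in\mathcal U$, its group support is $\Lambda$, and (\ref{s}) gives the error bound.
\end{proof}

\subsection{Failure of a fixed exponent}

For $\chi\in C^\infty(\Sp)$, let $\eta_k$ be the uniform distance from $\chi$ to the polynomials of degree less than $k$, with $\eta_0=\sup|\chi|$. The sequence $\eta_k$ decays faster than every power of $k$. Multiplication by a polynomial of degree $n$ changes degrees by at most $n$. Hence
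\begin{equation}\label{offdiag}
\|P_l\chi P_j\|\le\eta_{|l-j|},\qquad\|P_l\chi P_j\|_{\rm HS}^2\le(2l+1)\eta_{|l-j|}^2.
\end{equation}

\begin{theorem}\label{th:fixed}
Suppose that the mask has an interior point, $\theta>0$ and $C_l\equiv1$. Fix $p\in(0,1]$ and $\beta>0$, and use the objective $\Phi(T)=\sum_l(2l+1)^\beta\|T_l\|^p$ in (\ref{model}). If $\|\Delta\|_\Gamma^2\le\varrho$, then every measurable choice $\hat T$ of a global minimizer satisfies
$$\E\|\hat T-T^*\|^2\ge c\,\E\|T^*\|^2,$$
where $c>0$ does not depend on $L$, $\varrho$ or $\Delta$.
\end{theorem}
\begin{proof}
Take a smooth $\chi\ge0$ that vanishes on $\Gamma$ and has mean value $\bar\chi>0$. For $t\in(0,1]$ and an integer $n\ge1$, let $J$ be the set of $j$ with $\{j-n,\dots,j+n\}\subset\Lambda$. The field $T'=T^*-t\chi P_JT^*$ equals $T^*$ on $\Gamma$, so it is feasible. By the addition theorem, $\operatorname{tr}(P_l\chi P_l)=(2l+1)\bar\chi$. Together with (\ref{offdiag}), this gives
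$$\frac{\E[\|T'_l\|^2\mid X]}{2l+1}\le1_\Lambda(l)-2t\bar\chi1_J(l)+t^2\sum_{j\in J}\eta_{|l-j|}^2.$$
Put $v_l=(2l+1)^{\beta+p/2}$, so that $v_l\le v_j(1+2|l-j|)^{\beta+1}$. We apply Jensen's inequality. For $l\in\Lambda$ we then use $(1+x)^{p/2}\le1+px/2$. For $l\notin\Lambda$ we use the subadditivity of $x^{p/2}$ and $\dist(l,J)>n$. The result is
$$\E[\Phi(T')\mid X]\le\sum_{l\in\Lambda}v_l-\Big(pt\bar\chi-At^2-2\sum_{k>n}(1+2k)^{\beta+1}\eta_k^p\Big)\sum_{j\in J}v_j,$$
with $A$ independent of $t$ and $n$. Choose $t$ small and then $n$ large, so that the bracket is positive.

Each $j\in[n,L-n]$ lies in $J$ with probability $\theta^{2n+1}$. Also $\E\Phi(T^*)=(1+o(1))\E\sum_{l\in\Lambda}v_l$. Hence $\E[\Phi(T^*)-\Phi(\hat T)]\ge cL^{\beta+1+p/2}$. On the other hand, by subadditivity and H\"older's inequality,
$$\Phi(T^*)-\Phi(\hat T)\le\sum_{l\le L}(2l+1)^\beta\|\hat T_l-T_l^*\|^p\le AL^{\beta+1-p/2}\|\hat T-T^*\|^p.$$
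So $\E\|\hat T-T^*\|^p\ge cL^p$. The claim follows from Jensen's inequality and $\E\|T^*\|^2=\theta(L+1)^2$.
\end{proof}

The obstruction consists of long runs of active degrees. These are rare at moderate $L$, so the theorem does not conflict with the success of $p=1/2$ in the experiments of \cite{LC}.

\subsection{A polynomial-time algorithm}

Suppose that $\theta<\kappa(\Gamma)$ and that
\begin{equation}\label{power}
c_-\le(l+1)^bC_l\le c_+
\end{equation}
for known constants $b\ge0$ and $c_\pm>0$. With $\chi_0$ from Section 2, define the smooth even function
$$\Xi(t)=\int_\M\chi_0(u(\zeta))\,\chi_0(u(e^{it}\zeta))\,d\mu(\zeta),$$
and let $\hat\Xi$ be its sequence of Fourier coefficients. The algorithm uses the pseudo-spectrum of \cite{Hivon} to discard most inactive degrees. Finite sequences are extended by zero.

\medskip
\noindent\textbf{Algorithm 1.} Choose $\delta>0$, and let $I=\Z\cap[\frac12\log L,2L]$.
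\begin{enumerate}
\item[(1)] Compute $y_l=(l+1)^b\|P_l(\chi_0T^\circ)\|^2/(2l+1)$ for $l\in I$.
\item[(2)] For $0\le j\le L$, solve the linear program
$$\bar x_j=\max\big\{x_j:\ x\in[0,c_+]^{\{0,\dots,L\}},\ |(\hat\Xi*x)_l-y_l|\le\delta\text{ for all }l\in I\big\}.$$
Let $\hat\Lambda$ be the set of $j\in[0,L]$ with $j\le\log L$ or $\bar x_j\ge c_-$.
\item[(3)] Return the minimizer $\hat T$ of $\|T-T^\circ\|_\Gamma$ over $V_{\hat\Lambda}$.
\end{enumerate}
Once the required integrals are given, this consists of $L+1$ linear programs of size $O(L)$ and one least squares problem with $O(L^2)$ unknowns.

\begin{theorem}\label{th:alg}
Let $\theta<\kappa(\Gamma)$, let (\ref{power}) hold, and let $\delta$ be a sufficiently small constant. With probability tending to one, Algorithm 1 gives $\|\hat T-T^*\|\le L^A\|\Delta\|_\Gamma$ for every noise with $\|\Delta\|_\Gamma\le L^{-b-1}$.
\end{theorem}
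\begin{proof}
Let $x_k^*=(k+1)^bC_k1_\Lambda(k)$. We first show that $x^*$ is feasible in step (2). Let $\Pi_k$ be the projection of $L_2(\M)$ onto the functions with $F(e^{it}\zeta)=e^{ikt}F(\zeta)$. For fixed $k$ and unit vectors $Y\in\mathcal H_{l-k}$, Lemma \ref{le:W} gives, uniformly as $l\to\infty$,
$$\|P_l(\chi_0Y)\|=\|\Pi_lW(\chi_0Y)\|=\|(\Pi_k\chi_0(u))\,WY\|+o(1).$$
By rotation invariance, $\sum_m|WY_{l-k,m}|^2=2(l-k)+1$. Hence
$$\frac{\|P_l\chi_0P_{l-k}\|_{\rm HS}^2}{2l+1}\longrightarrow\|\Pi_k\chi_0(u)\|^2=\hat\Xi(k).$$
Suppose first that $\Delta=0$. By (\ref{offdiag}) and dominated convergence, $\E[y_l\mid X]=(\hat\Xi*x^*)_l+o(1)$ as $l\to\infty$, uniformly in $X$ and $L$. By (\ref{offdiag}) again, the covariance of $(l+1)^{b/2}P_l(\chi_0T^*)$ given $X$ has bounded operator norm. So $y_l$ is an average of $2l+1$ independent squared normal variables of bounded variance. It deviates from its mean by more than $\delta/2$ with probability at most $2e^{-cl}$. The noise changes $\sqrt{y_l}$ by $o(1)$. Thus $x^*$ is feasible with probability tending to one, and then $\Lambda\subset\hat\Lambda$.

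In Section 3 the integer $R\ge4M$ was arbitrary. Choose it so that $c_+M^2/R^3<c_-/2$. Let $j\notin\Lambda$ be regular with $\log L<j\le L$, and take $h$ from Definition \ref{def:reg} for $S_1$. There are finitely many patterns $(X-j)\cap[-R,R]$, so $h$ may be taken from a fixed finite family. The function $\sum_k|\hat h(k)|^2e^{ikt}$ is smooth and compactly supported in $S_1-S_1$, where $\Xi>0$ by (\ref{cover}). Dividing by $\Xi$, we find $g\in\ell_1(\Z)$ with $|\hat h|^2=g*\hat\Xi$. Since $j+k\in I$ for $|k|\le\frac12\log L$, every feasible $x$ satisfies
\begin{align*}
x_j\le\sum_k|\hat h(k)|^2x_{j+k}&=\sum_k|\hat h(k)|^2x^*_{j+k}+\sum_kg_k\big(\hat\Xi*(x-x^*)\big)_{j+k}\\
&\le c_+M^2/R^3+2\delta\|g\|_{\ell_1}+o(1).
\end{align*}
For small $\delta$ this is less than $c_-$, so $j\notin\hat\Lambda$. Hence $\hat\Lambda\setminus\Lambda\subset B\cup[0,\log L]$. By (\ref{event}) and $A_0\ge4/\epsilon$, Corollary \ref{co:stab} applies to $K=\hat\Lambda\setminus\Lambda$. Finally $\|\hat T-T^*\|_\Gamma\le\|\Delta\|_\Gamma$, because step (3) is an orthogonal projection in $L_2(\Gamma)$.
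\end{proof}

\section{Optimal approximation error}

In this section, $\theta\in(0,1]$ is arbitrary. We count the modes of $V_\Lambda$ that are visible from $\Gamma$ and deduce (\ref{formula}).

\begin{assumption}\label{as:bd}
The boundary of $\Gamma$ meets every great circle in a set of length zero.
\end{assumption}

Let $\mathcal N_L(t)$ be the number of singular values of $\mathcal A:V_\Lambda\to L_2(\Gamma)$ that exceed $t$.

\begin{theorem}\label{th:sv}
Under Assumption \ref{as:bd}, $R_\Gamma$ is continuous. If $t_L\to0$ and $\log t_L=o(L)$, then almost surely
$$\frac{\mathcal N_L(t_L)}{L^2}\longrightarrow\mathcal I:=\frac1{4\pi}\int_{\Sp}\min\{\theta,R_\Gamma(w)\}\,d\sigma(w).$$
\end{theorem}
\begin{proof}
Fix $\delta\in(0,1/2)$.

\emph{Step 1: splitting by great circles.} Let $\zeta_0\in\M$ and $w_0=w(\zeta_0)$. By Assumption \ref{as:bd} there is $s>0$ such that $S=\{t:u(e^{it}\zeta_0)\in\Gamma^{3s}\}$ satisfies $R_{\Gamma_{3s}}(w_0)\le|S|+\delta$. If $w=w(\zeta)$ is within distance $s$ of $w_0$, then a rotation by an angle less than $s$ takes $w_0$ to $w$. Therefore
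\begin{equation}\label{near}
u(e^{it}\zeta)\in\Gamma^{2s}\ \text{ for all $t$ in a translate of }S,\qquad R_{\Gamma_{2s}}(w)\le|S|+\delta.
\end{equation}
In particular $|S|\le R_\Gamma(w)\le|S|+\delta$, so $R_\Gamma$ is continuous.

By Vitali's covering theorem there are small closed caps $D_1,\dots,D_q$, contained in disjoint concentric open caps $D_i'$, with the following properties. Their normalized areas satisfy $\sum_i|D_i|\ge1-\delta$. For $w\in D_i'$, (\ref{near}) holds with an open set $S=S_i'$ and a common $s>0$. Then
$$\Big|\mathcal I-\sum_i|D_i|\min\{\theta,|S_i'|\}\Big|\le2\delta.$$

For each $i$, use coordinates in which $D_i=\{w_3\ge z_i\}$, with $z_i>0$. Let $U_i$ be the span of the corresponding $Y_{l,m}$ with $l_1\le l\le L$ and $m\ge z_il$, where $l_1$ is a large constant. For every $J\subset[0,L]$,
\begin{equation}\label{dim}
\dim(U_i\cap V_J)=|D_i|\,d(J)+O(L).
\end{equation}
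By Lemma \ref{le:W}(iii), under the probability measure $|WY_{l,m}|^2d\mu$ the variable $(1+w_3)/2$ has a beta distribution. So $w_3$ has mean $m/(l+1)$ and variance at most $1/(2l+3)$. Chebyshev's inequality and the orthogonality in Lemma \ref{le:W}(iii) give $\|Wf\|_{\{w\notin D_i'\}}\le o(1)\|f\|$ for $f\in U_i$, as $l_1\to\infty$. The $D_i'$ are disjoint. Hence, for $f=\sum_if^i$ with $f^i\in U_i$ and for large $l_1$,
\begin{equation}\label{split}
\frac12\sum_i\|f^i\|^2\le\|f\|^2\le2\sum_i\|f^i\|^2,\qquad\Big\|Wf-\sum_i1_{D_i'}(w)Wf^i\Big\|\le o(1)\|f\|.
\end{equation}

\emph{Step 2: the lower bound.} Let $\theta_i=\min\{\theta,|S_i'|\}-\delta$, and omit the indices with $\theta_i\le0$. By independent thinning, choose $X_i\subset X$ containing each integer independently with probability $\theta_i$. Let $J_i$ be the set of elements of $X_i\cap[0,L]$ that are $(S_i',M,4M)$-regular with respect to $X_i$. If $M$ is large, Lemma \ref{le:riesz} and the ergodic theorem give $d(J_i)\ge(\theta_i-\delta-o(1))L^2$ almost surely.

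Let $f=\sum_if^i$ with $f^i\in U_i\cap V_{J_i}$, and let $F=\sum_i1_{D_i'}(w)Wf^i$. Take a continuous $\chi$ with $1_{\Gamma^{2s}}\le\chi\le1_\Gamma$. Applying (\ref{riesz}) and (\ref{near}) on each orbit of the flow gives $\|F\|\le8M\|\chi(u)F\|$. If $l_1$ is large, then (\ref{split}) and Lemma \ref{le:W}(ii) yield $\|f\|\le16M\|f\|_\Gamma$. By (\ref{dim}) and the min-max principle, $\liminf\mathcal N_L(t_L)/L^2\ge\mathcal I-4\delta$.

\emph{Step 3: the upper bound.} Let $n=\lfloor\delta L/q\rfloor$, $e_n=\cos^{2n+2}(s/4)$, and
$$Q(x)=\frac{n+1}{4\pi}\int_{\Gamma_{s/2}}\Big(\frac{1+x\cdot y}2\Big)^nd\sigma(y).$$
The kernel has total mass one, and mass $e_n$ beyond distance $s/2$. So $Q$ is a polynomial of degree at most $n$, with $Q\ge1-e_n$ on $\Gamma$ and $0\le Q\le e_n$ outside $\Gamma_s$. Multiplication by $Q$ changes both $l$ and $m$ by at most $n$. It therefore maps $U_i$ into
$$U_i^+=\operatorname{span}\{Y_{l,m}:\ l\le L+n,\ m\ge z_il-2n\}.$$
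At most $7\delta L^2/q$ of these basis functions lie outside $U_i$. For those in $U_i$, apply Lemma \ref{le:W}(ii) to a continuous function between $1_{\Gamma_s}$ and $1_{\Gamma_{2s}}$. Since $|WY_{l,m}|$ depends only on $w$, for large $l_1$ we get
$$\|Y_{l,m}\|_{\Gamma_s}^2\le\int_\M R_{\Gamma_{2s}}(w)|WY_{l,m}|^2d\mu+\delta/2\le|S_i'|+2\delta.$$
Thus the quadratic form $\|\cdot\|_{\Gamma_s}^2$ on $U_i^+$ has trace at most $\big(|D_i|(|S_i'|+2\delta)+8\delta/q\big)L^2$. Let $Z_i$ be the span of its eigenvectors with eigenvalue above $1-\delta$. Then $\dim Z_i$ is at most this trace divided by $1-\delta$. If $f\in U_i$ and $Qf\perp Z_i$, then
$$\delta\|Qf\|^2\le\|Qf\|^2_{\Sp\setminus\Gamma_s}\le e_n^2\|f\|^2,\qquad\text{so}\qquad\|f\|_\Gamma\le2\|Qf\|\le2\delta^{-1/2}e_n\|f\|.$$
Let $F_i=\{f\in U_i\cap V_\Lambda:Qf\perp Z_i\}$ if $|S_i'|<\theta$, and $F_i=\{0\}$ otherwise. Almost surely $d(\Lambda)=(\theta+o(1))L^2$. By (\ref{dim}), the codimension of $\bigoplus_iF_i$ in $V_\Lambda$ is at most $(\mathcal I+O(\delta))L^2$, with an absolute implied constant. On this subspace, (\ref{split}) gives $\|f\|_\Gamma\le Ae^{-cL}\|f\|\le t_L\|f\|$. Hence $\limsup\mathcal N_L(t_L)/L^2\le\mathcal I+O(\delta)$. Letting $\delta\to0$ finishes the proof.
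\end{proof}

Now let $\Delta$ be $\nu_L$ times a standard Gaussian vector in the real space $\mathcal A(V_{[0,L]})$, independent of $X$ and $T^*$. This is equivalent to white noise of intensity $\nu_L$ on $\Gamma$, since the orthogonal part of white noise carries no information. Define
$$\mathrm{Err}_L=\inf_{\hat T}\frac1{\theta(L+1)^2}\,\E\sum_{l=0}^L\frac{\|\hat T_l-T_l^*\|^2}{C_l},$$
where $\hat T$ ranges over all measurable functions of $T^\circ$ and $\Lambda$. With this normalization the estimator $\hat T=0$ has error one.

\begin{theorem}\label{th:err}
Let Assumption \ref{as:bd} hold, and let $\nu_L\le L^{-a}$ and $\log\nu_L=o(L)$. Then
$$\lim_{L\to\infty}\mathrm{Err}_L=\frac1{4\pi}\int_{\Sp}\Big(1-\frac{R_\Gamma(w)}\theta\Big)_+d\sigma(w).$$
The limit is positive if and only if $\theta>\kappa(\Gamma)$.
\end{theorem}
\begin{proof}
Given $\Lambda$, we have $T^\circ=\mathcal ACz+\Delta$, where $z$ is a standard Gaussian vector in $V_\Lambda$ and $C=\sum_{l\in\Lambda}C_l^{1/2}P_l$. The posterior mean is optimal. Its mean square error for $z$ is
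$$\sum_{i=1}^{d(\Lambda)}\big(1+s_i^2/\nu_L^2\big)^{-1},$$
where the $s_i$ are the singular values of $\mathcal AC$. Each $s_i$ is within a factor $L^{a/2}$ of the corresponding singular value $s_i'$ of $\mathcal A$ on $V_\Lambda$. The terms with $s_i'>L^{-1/4}$ tend to $0$ uniformly, and those with $s_i'\le\nu_LL^{-a}$ tend to $1$ uniformly. By Theorem \ref{th:sv}, applied at both levels, the sum is almost surely $(\theta-\mathcal I+o(1))L^2$. Bounded convergence gives the formula. The last claim follows from the continuity of $R_\Gamma$.
\end{proof}

For this noise $\|\Delta\|_\Gamma\le2L\nu_L$ with high probability. So if $\nu_L$ is a sufficiently high power of $1/L$, Theorems \ref{th:main} and \ref{th:err} describe the two sides of the threshold in the same experiment.

\section{Examples}

In this section, we evaluate the threshold for three masks. Let $0<\phi<\pi/2$. Each boundary consists of small circles, so Assumption \ref{as:bd} holds.

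\emph{A masked cap of radius $\phi$.} The longest arc of a great circle in the mask has length $2\phi$, so $\kappa(\Gamma)=1-\phi/\pi$. The observed area fraction is $\cos^2(\phi/2)$. A small hole therefore lowers the threshold in proportion to its radius, although its area is of order $\phi^2$.

\emph{A galactic cut.} Let $\Gamma=\{|x_3|>\sin\phi\}$. If $w$ has colatitude $\alpha$, then
$$R_\Gamma(w)=\frac2\pi\arccos\min\Big\{1,\frac{\sin\phi}{\sin\alpha}\Big\}.$$
Hence $\kappa(\Gamma)=0$, and no positive density of active degrees allows consistent inpainting, however thin the cut. The limit (\ref{formula}) equals $\sin\phi$ at $\theta=1$ and decreases to $1-\cos\phi$ as $\theta\to0$.

\emph{A polar gap.} Let $\Gamma=\{|x_3|<\sin\phi\}$. Then $\kappa(\Gamma)=2\phi/\pi$. So an arbitrarily thin equatorial band determines the whole field stably when $\theta<2\phi/\pi$, while its complement never does.

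\section{Conclusion}

We have shown that a group sparse isotropic field can be stably inpainted when the density of its active degrees is below the observed fraction of every great circle, and that it cannot when the density is above the smallest such fraction. Below the threshold, the $\ell_{2,p}$ model with $p\le c/\log L$ finds the nonzero groups exactly, and for power law spectra there is also a polynomial-time method. Above it, formula (\ref{formula}) gives the least error attainable with known support.

Theorem \ref{th:main} concerns global minimizers, and its proof uses the weights $2l+1$ through the dimension count in Lemma \ref{le:count}. We have not proved it for the weights of \cite{LC}, or for the stationary points computed by the algorithm there. The constants come from a zero-one law and are not explicit. Exact recovery at $\theta=\kappa(\Gamma)$ is left open.

\appendix
\section*{Appendix A.\ The transform $W$}

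\begin{proof}[Proof of Lemma \ref{le:W}]
(i) Homogeneity and rotation equivariance are clear. Homogeneity makes the images of different degrees orthogonal. Since $\mathcal H_l$ is irreducible, it suffices to check the norm of one of its elements. Take the zonal harmonic $f$ given by the Legendre polynomial of degree $l$, for which $\|f\|^2=4\pi/(2l+1)$. On $\M$ we have $\zeta\cdot\zeta=0$ and $|\zeta_3|^2=1-w_3^2$, and $w_3$ is uniform on $[-1,1]$. Thus $f(\zeta)=2^{-l}\binom{2l}l\zeta_3^l$, and
$$\int_\M|f(\zeta)|^2d\mu=4^{-l}\binom{2l}l^2\int_0^1(1-z^2)^l\,dz=\frac1{2l+1}\binom{2l}l=b_l^{-2}\|f\|^2.$$

(ii) Write $\equiv$ for equality modulo compact operators. Multiplication by the coordinate $x_j$ equals $E_j+E_j^*$, where $E_j:\mathcal H_l\to\mathcal H_{l+1}$ is given by
$$E_jf=x_jf-\frac{(x\cdot x)\,\partial_jf}{2l+1}.$$
Since $\zeta\cdot\zeta=0$, we have $WE_jf=(b_{l+1}/b_l)\zeta_jWf$ for $f\in\mathcal H_l$. As $b_{l+1}/b_l\to1/2$, it follows that $E_j\equiv\frac12W^*\zeta_jW$. Adding the adjoint gives $x_j\equiv W^*u_jW$. The operators $K_j=u_jW-Wx_j$ therefore satisfy
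$$\sum_{j=1}^3K_j^*K_j=2I-\sum_{j=1}^3\big(W^*u_jWx_j+x_jW^*u_jW\big)\equiv0.$$
So each $K_j$ is compact. The functions $\chi$ for which $\chi(u)W-W\chi$ is compact form a closed unital subalgebra of $C(\Sp)$. By the Stone--Weierstrass theorem it is all of $C(\Sp)$.

(iii) For $m\ge0$, the polynomial $Y_{l,m}$ is a multiple of $(x_1+ix_2)^mx_3^{l-m}$ modulo $x\cdot x$. A direct computation gives $|\zeta_1+i\zeta_2|=1+w_3$, and the formula follows. The set $\{w_3\le z\}$ is invariant under the flow and under rotations about the third axis. The functions $WY_{l,m}$ transform by distinct characters of this torus action, so they are orthogonal over that set.
\end{proof}

\section*{Appendix B.\ Exponentials with random frequencies}

The proof combines a von Neumann dimension count with a zero-one law. In this it resembles the argument of \cite{RM} for erasure codes, where a rate computation is combined with a sharp threshold.

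\begin{proof}[Proof of Lemma \ref{le:01}]
Write $e_k(t)=e^{ikt}$, and let $\mathcal E$ be the event in the lemma. By mollification, $\mathcal E$ occurs if and only if, for some set $S_0$ in a fixed countable exhaustion of $S$ by compact sets, $e_0$ lies outside the closed span of $\{e_k:k\in X\setminus\{0\}\}$ in $L_2(S_0)$. In particular $\mathcal E$ is measurable.

For $k_0\ne0$, replacing $h$ by $h-h'/(ik_0)$ multiplies $\hat h(k)$ by $1-k/k_0$ and does not enlarge the support. Thus $\mathcal E$ is unaffected by finitely many changes in $X$. By Kolmogorov's zero-one law, it suffices to show that $P(\mathcal E)>0$.

Choose $S_0$ with $|S_0|>\theta$. Let $\Pi_X$ be the projection of $L_2(\T)$ onto the closed span of $\{e_k:k\in X\}$, and put $E=1_{S_0}\Pi_X$. Let $U$ be the partial isometry in the polar decomposition of $E$. It is the strong limit of $E(E^*E+1/n)^{-1/2}$, so it depends measurably on $X$. Shifting $X$ by $k$ conjugates $E$, and hence $U$, by multiplication with $e_k$. By stationarity,
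$$\E|\langle Ue_k,e_0\rangle|^2=\E|\langle Ue_0,e_{-k}\rangle|^2.$$
Sum over $k$, and note that $Ue_0=0$ when $0\notin X$. This gives
$$\E\|U^*e_0\|^2=\E\|Ue_0\|^2\le\theta<|S_0|=\|1_{S_0}e_0\|^2.$$
Now $\|U^*e_0\|$ is the norm of the projection of $1_{S_0}e_0$ onto the closure of the range of $E$. So with positive probability, $e_0$ lies outside the closed span of $\{e_k:k\in X\}$ in $L_2(S_0)$. Hence $P(\mathcal E)>0$.
\end{proof}

\end{document}
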